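\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\DTV}{D_{\mathrm{TV}}}

\title{A Direct Proof of the\\ Integral Probability Metrics PAC-Bayes Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the PAC-Bayes bound of Amit, Epstein, Moran and Meir, in which an \emph{Integral Probability Metric} (IPM) measures the distance from the posterior to the prior. Earlier proofs rest on an estimate for the exponential moment of the \emph{squared} generalization gap. We show that this estimate is not needed. One use of Jensen's inequality, inside the textbook proof of Hoeffding's inequality, shows that the latter holds unchanged for the root mean square of the gap under the prior. The general bound and its \emph{total-variation} and \emph{Wasserstein} forms follow at once, and the logarithm of the sample size disappears from all three.
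\end{abstract}

\section{Introduction and Related Work}

A learning algorithm chooses its output after seeing the data, so a concentration inequality for a fixed hypothesis does not by itself guarantee generalization. The PAC-Bayes (PB) approach \citep{ShaweTaylor97,McAllester98} handles this by comparing the learned distribution over hypotheses, the posterior $Q$, with a prior $P$ that is fixed in advance. Traditionally, the price of the comparison is the Kullback-Leibler (KL) divergence.

\citet{Amit22} showed that the price can be an IPM instead. Their main result (Prop.~4 there) concerns the generalization gap $\Delta_S$ of a $[0,1]$-valued loss on a sample $S$ of size $m$. If the function $2(m-1)\Delta_S^2$ belongs to the family $\calF_S$ that generates the IPM $\gamma_{\calF_S}$, then with probability at least $1-\delta$, every posterior satisfies
\begin{equation}\label{eq:original}
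\Delta_S(Q)\le\sqrt{\frac{\gamma_{\calF_S}(Q,P)+\ln(m/\delta)}{2(m-1)}}.
\end{equation}
Their proof adapts the KL argument of \citet{McAllester03} and inherits its main technical ingredient, the estimate
\begin{equation}\label{eq:square}
\E_S\exp\big(2(m-1)\Delta_S^2(h)\big)\le m\qquad\text{for each hypothesis }h.
\end{equation}

Later work has widened the scope of \eqref{eq:original}. \citet{Chugg23} gave time-uniform versions, and \citet{Viallard24} interpolated between IPMs and $f$-divergences. In both frameworks, recovering \eqref{eq:original} requires an estimate like \eqref{eq:square} as an input. \citet{Haddouche23} extended the Wasserstein bound to further hypothesis classes and losses. Recently, \citet{Beck26} treated general transport costs by inserting Kantorovich duality into McAllester's argument, with the same confidence term as in \eqref{eq:original}. The bounds of \citet{Viallard23} avoid the square by working with the gap itself, but they are linear in the Wasserstein distance and have a different form from \eqref{eq:original}.

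Does the IPM bound need \eqref{eq:square} at all? We show that it does not. The KL change of measure produces the quantity $\E_{h\sim P}\exp(2(m-1)\Delta_S^2(h))$, whereas the IPM change of measure produces only
\[
R_S^2:=\E_{h\sim P}\,\Delta_S^2(h).
\]
To control $R_S$, we use the fact that $\cosh x$ is a power series in $x^2$ with positive coefficients. Jensen's inequality and Hoeffding's lemma then give
\begin{equation}\label{eq:core}
\E_S\cosh(\lambda R_S)\;\le\;\E_{h\sim P}\,\E_S\cosh\big(\lambda\Delta_S(h)\big)\;\le\;e^{\lambda^2/(8m)},
\end{equation}
and Markov's inequality turns this into $\Prob(R_S\ge t)\le2e^{-2mt^2}$ (Lem.~\ref{lem:rms}). This is the whole probabilistic argument. It proves \eqref{eq:original} under the original assumptions, with the confidence term $\frac{\ln(m/\delta)}{2(m-1)}$ reduced to $\frac{\ln(2/\delta)}{2m}$ (Thm.~\ref{thm:ipm}). The total-variation and Wasserstein bounds follow in the same way (Thms.~\ref{thm:tv} and~\ref{thm:w}).

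We note that the change-of-measure step is that of \citet{Amit22}, and that taking the hyperbolic cosine of a Hilbert-space norm is a device of \citet{Pinelis86} and \citet{Pinelis94}. The Hoeffding-type inequality of the latter (Thm.~3.5 there) does not suffice here: applied in $L^2(P)$, where the centered losses may have norm close to $1$, it yields $2e^{-mt^2/2}$, a loss of a factor of four in the exponent. Lemma~\ref{lem:rms} is elementary and may be folklore, although we know of no reference for it. Our contribution is its use in place of \eqref{eq:square}. Figure~\ref{fig:claims} shows how the claims depend on one another.

\begin{figure}[t]
\[
\boxed{\text{Hoeffding's lemma (Lem.~\ref{lem:hoeffding})}}
\longrightarrow
\boxed{\text{Tail of $R_S$ (Lem.~\ref{lem:rms})}}
\longrightarrow
\begin{cases}
\text{IPM (Thm.~\ref{thm:ipm})}\\
\text{Total variation (Thm.~\ref{thm:tv})}\\
\text{Wasserstein (Thm.~\ref{thm:w})}
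\end{cases}
\]
\caption{Dependence among the claims. Each of them is proved in the appendices.}
\label{fig:claims}
\end{figure}

\section{Preliminaries}

\subsection{The Learning Problem}

We keep the setting of \citet{Amit22}. Let $\calD$ be a distribution on a domain $\calZ$, let $\calH$ be a measurable space of hypotheses, and let $\ell:\calH\times\calZ\to[0,1]$ be a jointly measurable loss. The sample is $S=(z_1,\dots,z_m)\sim\calD^m$, and $\Prob$ and $\E_S$ refer to its draw. We write $\calM(\calH)$ for the probability measures on $\calH$. A \emph{prior} is an element of $\calM(\calH)$ that does not depend on $S$. The generalization gaps of $h\in\calH$ and of $Q\in\calM(\calH)$ are
\[
\Delta_S(h):=\E_{z\sim\calD}\,\ell(h,z)-\frac1m\sum_{i=1}^m\ell(h,z_i),
\qquad
\Delta_S(Q):=\E_{h\sim Q}\,\Delta_S(h).
\]
The next notion is used only in Section~\ref{sec:tv}.

\begin{defn}[Uniform Convergence Bound]\label{def:uc}
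A positive function $u(m,\delta)$, tending to $0$ as $m\to\infty$, is a uniform convergence bound if, for all $m$ and all $\delta\in(0,1)$, the inequality $\sup_{h\in\calH}|\Delta_S(h)|\le u(m,\delta)$ holds with probability at least $1-\delta$.
\end{defn}

\subsection{Hoeffding's Lemma}

We need one standard fact about a single hypothesis. Its usual proof is recalled in Appendix~\ref{app:technical}.

\begin{lem}[Hoeffding's Lemma, \citealp{Hoeffding63}]\label{lem:hoeffding}
For every $h\in\calH$ and $\lambda\in\R$,
\[
\E_S\,e^{\lambda\Delta_S(h)}\le e^{\lambda^2/(8m)}.
\]
\end{lem}

\section{The Template for IPM PAC-Bayes Bounds}

\subsection{General IPM-PB Bound}

\begin{defn}[Integral Probability Metric, \citealp{Muller97}]\label{def:ipm}
A family $\calF$ of bounded measurable functions $\calH\to\R$ generates the IPM
\[
\gamma_\calF(Q,P):=\sup_{f\in\calF}\big|\E_{h\sim Q}f(h)-\E_{h\sim P}f(h)\big|,
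\qquad Q,P\in\calM(\calH).
\]
\end{defn}

The following lemma says that averaging the squared gap over a prior costs nothing in Hoeffding's inequality, however the losses of different hypotheses are correlated.

\begin{lem}[Hoeffding's Inequality for the Root-Mean-Square Gap]\label{lem:rms}
Let $P$ be a prior and let $R_S:=\big(\E_{h\sim P}\Delta_S^2(h)\big)^{1/2}$. For every $t>0$,
\[
\Prob(R_S\ge t)\le2e^{-2mt^2}.
\]
In particular, for every $\delta\in(0,1)$, we have $R_S^2\le\frac{\ln(2/\delta)}{2m}$ with probability at least $1-\delta$.
\end{lem}

The proof (Appendix~\ref{app:rms}) consists of \eqref{eq:core} and Markov's inequality.

\begin{thm}[Template for IPM PB Bound]\label{thm:ipm}
Let $m\ge2$. For each $S\in\calZ^m$, let $\calF_S$ be a family of bounded measurable functions on $\calH$ that contains $2(m-1)\Delta_S^2$. Fix a prior $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $Q\in\calM(\calH)$ simultaneously satisfy
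\begin{equation}\label{eq:main}
|\Delta_S(Q)|
\;\le\;\sqrt{\frac{\gamma_{\calF_S}(Q,P)}{2(m-1)}+\frac{\ln(2/\delta)}{2m}}
\;\le\;\sqrt{\frac{\gamma_{\calF_S}(Q,P)+\ln(m/\delta)}{2(m-1)}}.
\end{equation}
\end{thm}

The proof (Appendix~\ref{app:ipm}) applies Definition~\ref{def:ipm} on the event of Lemma~\ref{lem:rms}. That event involves neither $Q$ nor $\calF_S$, so the bound is automatically uniform over posteriors, and no supremum over $Q$ has to be integrated. Theorem~\ref{thm:ipm} contains Prop.~4 of \citet{Amit22} in full, since \eqref{eq:original} has no content for $m=1$.

\subsection{Comparison with Earlier Proofs}

The earlier proofs, once stripped of inessential steps, finish as ours does, with Jensen's inequality, Fubini's theorem and Markov's inequality. Their work lies in what must first be proved about a single hypothesis. We know of three routes to an estimate of the type \eqref{eq:square}.

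\textit{(i)} \citet{Amit22} start from Hoeffding's inequality and convert the tail bound back into a moment bound by Lemma~5 of \citet{McAllester03}. The argument thus passes from a moment to a tail, to a second moment, and to a second tail. The constant is also delicate: a bound on $\Delta_S^2$ involves both tails, and plain integration of $2e^{-2mt^2}$ gives $2m-1$ on the right of \eqref{eq:square}.

\textit{(ii)} One may take $\lambda$ in Lemma~\ref{lem:hoeffding} to be an auxiliary Gaussian variable, exchange expectations, and evaluate a Gaussian integral on each side (\citealp[Thm.~2.6]{Wainwright19}; see \citealp{Hellstrom20} for its use in generalization bounds). This proves \eqref{eq:square} with $\sqrt m$ on the right.

\textit{(iii)} One may combine Pinsker's inequality with the moment bound of \citet{Maurer04}, which rests on a reduction to Bernoulli losses and on Stirling's formula. For $m\ge8$ this gives $\E_S\exp(2m\Delta_S^2(h))\le2\sqrt m$.

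The present proof omits this stage, as Table~\ref{tab:compare} summarizes. Nothing is added in exchange: the one application of Jensen's inequality under the prior is made with $x\mapsto\cosh(\lambda\sqrt x)$ in place of $x\mapsto e^{2(m-1)x}$.

\begin{table}[t]
\centering
\caption{What each route needs before the common closing steps, and the term it adds to $\gamma_{\calF_S}(Q,P)/(2(m-1))$ under the square root.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Route & Ingredients for a single hypothesis & Confidence term\\
\midrule
\textit{(i)} & Hoeffding's lemma, Markov, tail integration & $\ln(m/\delta)/(2(m-1))$\\
\textit{(ii)} & Hoeffding's lemma, Fubini, two Gaussian integrals & $\ln(\sqrt m/\delta)/(2(m-1))$\\
\textit{(iii)} & Pinsker, Bernoulli reduction, Stirling & $\ln(2\sqrt m/\delta)/(2m)$\\
This paper & Hoeffding's lemma & $\ln(2/\delta)/(2m)$\\
\bottomrule
\end{tabular}
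\end{table}

An ingredient of the strength of Hoeffding's lemma cannot be avoided, despite the slack in \eqref{eq:original}.

\begin{prop}[The Template Implies Hoeffding's Inequality]\label{prop:converse}
Consider a learning problem with $\calH=\{h\}$. The validity of \eqref{eq:original} for all sample sizes and confidence levels implies that $\Prob(\Delta_S(h)>t)\le e^{-2mt^2}$ for all $m\ge1$ and $t>0$.
\end{prop}

The proof (Appendix~\ref{app:converse}) is the familiar tensor-power trick, and no other claim depends on it. Thus any proof of \eqref{eq:original} also yields Hoeffding's inequality with its exact exponent. Lemma~\ref{lem:rms} adds to the textbook proof of that inequality only the first step of \eqref{eq:core}.

\section{Total-Variation PAC-Bayes Bounds}\label{sec:tv}

Let $\DTV(Q,P):=\sup_A|Q(A)-P(A)|$, where $A$ ranges over the measurable subsets of $\calH$.

\begin{thm}[Template for Total-Variation PB Bound]\label{thm:tv}
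Let $u$ be a uniform convergence bound (Def.~\ref{def:uc}). Fix a prior $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $Q\in\calM(\calH)$ simultaneously satisfy
\[
|\Delta_S(Q)|\le\sqrt{u^2(m,\delta/2)\,\DTV(Q,P)+\frac{\ln(4/\delta)}{2m}}.
\]
\end{thm}

The proof (Appendix~\ref{app:tv}) intersects the event of Lemma~\ref{lem:rms} with the uniform convergence event. For every $m\ge2$,
\begin{equation}\label{eq:compare}
\frac{\ln(4/\delta)}{2m}\le\frac{\ln(2m/\delta)}{2(m-1)},
\end{equation}
so Theorem~\ref{thm:tv} implies Thm.~6 of \citet{Amit22}, whose confidence term is the right side of \eqref{eq:compare}.

\section{Wasserstein PAC-Bayes Bounds}

In this section, $(\calH,\rho)$ is a Polish metric space with its Borel $\sigma$-algebra.

\begin{defn}[Wasserstein Distance]
For $Q,P\in\calM(\calH)$, let $W_1(Q,P):=\inf_\pi\E_{(h,h')\sim\pi}\,\rho(h,h')$, where $\pi$ ranges over the probability measures on $\calH\times\calH$ with first marginal $Q$ and second marginal $P$.
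\end{defn}

\begin{thm}[Template for Wasserstein-PB Bound]\label{thm:w}
Suppose that for every $\delta'\in(0,1)$, the function $\Delta_S^2$ is $K(m,\delta')$-Lipschitz on $(\calH,\rho)$ with probability at least $1-\delta'$. Fix a prior $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $Q\in\calM(\calH)$ simultaneously satisfy (with $0\cdot\infty=0$)
\[
|\Delta_S(Q)|\le\sqrt{K(m,\delta/2)\,W_1(Q,P)+\frac{\ln(4/\delta)}{2m}}.
\]
\end{thm}

The proof (Appendix~\ref{app:w}) integrates the Lipschitz inequality against a coupling, and does not need Kantorovich-Rubinstein duality. By \eqref{eq:compare}, the result implies Thm.~11 of \citet{Amit22}. The proof uses none of the metric axioms, so it applies equally to the general transport costs of \citet{Beck26}.

\section{Discussion}

We have derived the IPM-PB bound and its total-variation and Wasserstein forms from one event, on which the root-mean-square gap under the prior obeys Hoeffding's bound. The exponential moment of the squared gap, and the $\ln m$ that comes with it, were carried over from the KL setting and can be dropped.

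Two further parts of \citet{Amit22} are outside the scope of this paper. \textit{(i)} Their bounds for specific classes come from estimating $u$ or $K$. We have not revisited those estimates; any valid one can be substituted into Theorem~\ref{thm:tv} or~\ref{thm:w}. \textit{(ii)} Their Seeger-type template (Prop.~5 there) is a separate statement, about the binary relative entropy between the empirical and expected risks. We do not know whether its term $\ln(2\sqrt m/\delta)$ can likewise be replaced by $\ln(2/\delta)$.

\appendix

\section{Appendix: Proofs}

\subsection{Proof of the Root-Mean-Square Inequality (Lem.~\ref{lem:rms})}\label{app:rms}

\begin{proof}
Let $\lambda:=4mt$. For each integer $k\ge0$, Jensen's inequality gives
$R_S^{2k}=\big(\E_{h\sim P}\Delta_S^2(h)\big)^k\le\E_{h\sim P}\Delta_S^{2k}(h)$.
Multiplying by $\lambda^{2k}/(2k)!$ and summing these non-negative terms over $k$, we get
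\[
\cosh(\lambda R_S)\le\E_{h\sim P}\cosh\big(\lambda\Delta_S(h)\big).
\]
By Fubini's theorem and Lemma~\ref{lem:hoeffding} at $\pm\lambda$, the right side has expectation at most $e^{\lambda^2/(8m)}$. When $R_S\ge t$, the left side is at least $e^{\lambda t}/2$. Markov's inequality therefore yields
\[
\Prob(R_S\ge t)\le2e^{\lambda^2/(8m)-\lambda t}=2e^{-2mt^2}.
\]
For the second claim, take $t^2=\ln(2/\delta)/(2m)$.
\end{proof}

\subsection{Proof of the IPM-PB Bound (Thm.~\ref{thm:ipm})}\label{app:ipm}

\begin{proof}
For every $S$ and every $Q$, Jensen's inequality and the assumption $2(m-1)\Delta_S^2\in\calF_S$ give
\[
\Delta_S(Q)^2\le\E_{h\sim Q}\Delta_S^2(h)\le\frac{\gamma_{\calF_S}(Q,P)}{2(m-1)}+R_S^2.
\]
By Lemma~\ref{lem:rms}, $R_S^2\le\ln(2/\delta)/(2m)$ with probability at least $1-\delta$. This proves the first inequality in \eqref{eq:main} for all $Q$ at once. The second holds because $m\ge2$.
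\end{proof}

\subsection{Proof of the Total-Variation PB Bound (Thm.~\ref{thm:tv})}\label{app:tv}

\begin{proof}
Write $u=u(m,\delta/2)$. By Lemma~\ref{lem:rms} with $\delta/2$, Definition~\ref{def:uc} and a union bound, with probability at least $1-\delta$ we have both $R_S^2\le\ln(4/\delta)/(2m)$ and $\Delta_S^2\le u^2$ on $\calH$. On this event, for every $Q$,
\[
\Delta_S(Q)^2-R_S^2
\le\E_{h\sim Q}\Delta_S^2(h)-\E_{h\sim P}\Delta_S^2(h)
=\int_0^{u^2}\big[Q(\Delta_S^2>s)-P(\Delta_S^2>s)\big]\,\mathrm{d}s,
\]
and the integral is at most $u^2\DTV(Q,P)$.
\end{proof}

\subsection{Proof of the Wasserstein-PB Bound (Thm.~\ref{thm:w})}\label{app:w}

\begin{proof}
Write $K=K(m,\delta/2)$. By Lemma~\ref{lem:rms} with $\delta/2$, the assumption and a union bound, with probability at least $1-\delta$ we have both that $R_S^2\le\ln(4/\delta)/(2m)$ and that $\Delta_S^2$ is $K$-Lipschitz. On this event, for every $Q$ and every $\pi$ with marginals $Q$ and $P$,
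\[
\Delta_S(Q)^2-R_S^2
\le\E_{(h,h')\sim\pi}\big[\Delta_S^2(h)-\Delta_S^2(h')\big]
\le K\,\E_{(h,h')\sim\pi}\,\rho(h,h').
\]
Taking the infimum over $\pi$ gives the claim.
\end{proof}

\subsection{Proof that the Template Implies Hoeffding's Inequality (Prop.~\ref{prop:converse})}\label{app:converse}

\begin{proof}
Fix $t>0$, and let $p_n$ be the probability that $\Delta_S(h)>t$ for a sample of size $n$. With one hypothesis, $Q=P$ and the IPM vanishes. For $n\ge2$, applying \eqref{eq:original} with $\delta=ne^{-2(n-1)t^2}$ gives $p_n\le ne^{-2(n-1)t^2}$; if this $\delta$ is at least $1$, the inequality is trivial.

Split a sample of size $km$, $k\ge2$, into $k$ independent blocks of size $m$. The gap of the whole sample is the average of the gaps of the blocks, so it exceeds $t$ whenever they all do. Hence
\[
p_m^k\le p_{km}\le km\,e^{-2(km-1)t^2}.
\]
Taking $k$-th roots and letting $k\to\infty$ gives $p_m\le e^{-2mt^2}$.
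\end{proof}

\section{Appendix: Technical Lemma}\label{app:technical}

For completeness, we include the standard proof of Hoeffding's lemma; see, e.g., \citet[Lem.~2.2]{Boucheron13}.

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding}]
Let $X=\ell(h,z)$ with $z\sim\calD$, and let $\psi(s):=\ln\E e^{s(X-\E X)}$. Since $X$ is bounded, we may differentiate under the expectation. This gives $\psi(0)=\psi'(0)=0$, and shows that $\psi''(s)$ is the variance of $X$ under the probability measure with density $e^{sX}/\E e^{sX}$. A variance is at most the mean squared distance from $1/2$, and $|X-1/2|\le1/2$, so $\psi''\le1/4$. By Taylor's theorem, $\psi(s)\le s^2/8$ for all $s\in\R$. By the independence of $z_1,\dots,z_m$,
\[
\E_S\,e^{\lambda\Delta_S(h)}=e^{m\psi(-\lambda/m)}\le e^{\lambda^2/(8m)}.\qedhere
\]
\end{proof}

\end{document}
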